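# A Fixed Packet Order Matches Adaptive Layered Streaming over Mixing Markov Channels, up to Constant Loss and Constant Extra Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward-Shifted Coding (BSC) sends the base layer of a scalable video a fixed number of frames ahead of its enhancement layers. We ask how much such a rigid order loses against the best scheduler that watches the channel. The video is stored, and each frame has $L$ layers of equal size with diminishing returns. The channel is a finite Markov chain of known law, carries at most $c$ packets per frame, and has uniform mixing time $\tau$. Put $M=4\tau(c+12L)$. For identical frames and any viewing time of finite mean, we construct a packet order that is fixed before the session starts. Given $M$ extra packets of memory per enhancement layer, its expected Quality of Experience (QoE) over the whole session falls short of the adaptive optimum by at most the enhancement value of $M$ frames. This bound does not depend on the video length, the buffer size or the starvation penalty. For a stationary channel and a geometric viewing time, the order is BSC with constant offsets. In the worst case, both the loss and the extra memory must grow linearly in $\tau$. We also prove that in-order streaming can need a constant factor more memory than BSC.

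**Index Terms.** Scalable Video Coding, Quality of Experience, Markov channels, non-adaptive scheduling, starvation.

## I. Introduction

A video player on a mobile network must choose between the quality of the next frames and protection against a future capacity loss. With single-layer HTTP adaptive streaming (DASH), it chooses once per segment. With Scalable Video Coding (SVC), it chooses for every packet, since it can extend the base layer or improve any frame already buffered. The state of this control problem is the channel state together with the number of layers stored for every future frame. Its size is exponential in the prefetching horizon.

Ye, El-Azouzi, Jimenez, Altman and Valentin [1] proposed a scheme that avoids the control problem. In their Backward-Shifted Coding (BSC), the enhancement of frame $n$ travels with the base layer of frame $n+\phi-1$, for a fixed offset $\phi$. They computed its QoE metrics in an M/M/1 model and simulated it under ON/OFF arrivals. Their work leaves open how BSC compares with the best possible scheduler.

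The question is hardest when the channel has memory. A scheduler can then see an outage coming, and a fixed order cannot react. One would expect the fixed order to pay for this at every outage, so that its loss grows with the length of the video. We show that, with a little extra memory, the total loss stays bounded.

### A. Related Literature

Saparilla and Ross [3] studied the division of bandwidth between two layers. They found that a static division is optimal for an infinitely long video with abundant storage. Andelin et al. [4] used analysis, dynamic programming and simulation to recommend a diagonal mixture of prefetching and backfilling. Chen et al. [5] treated stored SVC video over a Markov channel, the setting closest to ours. They restricted the policy class to make the problem finite and assessed near-optimality by simulation.

Elgabli et al. [6] solved an offline version with known bandwidth and built a prediction-based online algorithm from it. Mehdian and Liang [7] showed, for a link of constant capacity, that an optimal schedule can be extracted from one universal frame sequence. For single-layer streaming, BOLA [8] has a per-unit-time optimality gap inversely proportional to the buffer size. The sequel [2] to the BSC paper adds heuristic bitrate adaptation and omits enhancement layers that would arrive too late. We adopt that omission rule. None of these works bounds the total loss of a fixed order by a quantity independent of the video length.

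Our benchmark pools all buffered packets into one reservoir. This is the classical consumption–savings problem [9], whose threshold structure is also familiar from inventory rationing [10]. We claim no novelty for it. Section III-C uses the standard exponential change of measure [12].

### B. Main Contributions

All results concern stored video with equal-size layers and a finite Markov channel of known law and bounded rate. The QoE results assume diminishing returns across layers.

1. We construct a fixed order that loses at most $M\Omega$ against every adaptive policy, using $(L-1)M$ extra packets of memory (Theorem 1). For identical frames, $\Omega$ is the enhancement value of one frame.
2. For identical frames, a stationary channel and a geometric viewing time, this order is BSC. With a finite buffer and the same extra memory, some BSC order also has a long-run average QoE at least that of every adaptive policy (Corollary 1).
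3. We show that neither the loss nor the extra memory can be sublinear in $\tau$ in general (Theorem 3).
4. We compare BSC with in-order streaming on stationary ergodic channels that can stay below the base rate but have a mean rate between the base and top rates. At a mean bitrate of $b$ times the base rate, an in-order policy needs asymptotically at least $b$ times the memory of BSC to starve as rarely (Theorem 2).

### C. Paper Organization

Section II gives the model and relates fixed orders to buffer thresholds. Section III proves the main theorem and the comparison with DASH. Section IV treats the choice of offsets and other QoE factors. Section V contains examples and the lower bounds, and Section VI concludes.

## II. System Design

### A. Video, Channel and Policies

**Video.** There are frames $n=1,\dots,N$, with $N\le\infty$. A frame may stand for any separately decodable segment. Frame $n$ consists of $L\ge2$ packets $(n,1),\dots,(n,L)$ of equal size, the first being the base layer.

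Slot $n$ ends at the deadline of frame $n$. The frame is then displayed with $r_n$ layers, where $r_n$ is the largest $r$ such that $(n,1),\dots,(n,r)$ are in the buffer, and its packets expire. The event $r_n=0$ is a *starvation*. The QoE is

$$E\sum_n u_n(r_n),\qquad u_n(r)=w_{n,1}+\dots+w_{n,r}.$$

We assume that $w_{n,1}\ge\dots\ge w_{n,L}>0$, and that $w_{n,1}$ is nonincreasing in $n$ and summable. A starvation penalty is modelled by adding it to $w_{n,1}$. We write $x^\pm=\max(\pm x,0)$, set $w_{n,\ell}=0$ for $n>N$, and define

$$\Omega=\sum_{\ell=2}^L\sum_{n\ge1}(w_{n,\ell}-w_{n+1,\ell})^+ . \tag{1}$$

The main example is that of *identical frames*. Here $w_{n,\ell}=a_nw_\ell$, where $a_n$ is the probability that the viewer reaches frame $n$ and $a_1=1$. Then $\Omega=w_2+\dots+w_L$, whatever the viewing time and the starvation penalty.

**Channel.** In slot $n$ the channel is in a state $S_n$ from a finite set and can carry $C_n\in\{0,\dots,c\}$ packets. Let $\mathcal F_n$ be the history of states and capacities up to slot $n$. Given $\mathcal F_{n-1}$, the law of $(C_n,S_n)$ depends only on $n$ and $S_{n-1}$. Let $\pi_n$ be the law of $S_n$. A *uniform mixing time* is an integer $\tau\ge1$ such that

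$$\tfrac12\pi_n(s)\le P(S_n=s\mid\mathcal F_{n-\tau})\le2\pi_n(s)\qquad\text{for all } n>\tau \text{ and all } s. \tag{2}$$

The channel is *stationary* if neither its transition law nor $\pi_n$ depends on $n$. Every stationary, irreducible and aperiodic channel satisfies (2) with $\tau=t_{\rm mix}\lceil\log_2(2/\pi_{\min})\rceil$. This is because the total variation distance after $kt_{\rm mix}$ steps is at most $2^{-k}$ [11, Sec. 4.5].

The *geometric case* is that of a stationary channel, $N=\infty$ and $w_{n,\ell}=\beta^{n-1}w_\ell$ with $0<\beta<1$.

**Policies.** A policy with memory $B\le\infty$ stores at most $B$ packets at any time. It prefetches a given number $x_0\le B$ of packets before slot 1. In slot $n$ it knows $\mathcal F_n$ and may send up to $C_n$ packets of any frames, possibly at random. We write $\mathrm{OPT}(B)$ for the supremum of the QoE over these policies.

### B. Mapping from Buffer Thresholds to the BSC Scheme

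A *list* is an ordering of all packets, chosen before the session. For finite $N$ it may contain dummy packets. Whenever the link can carry a packet and the buffer is not full, the sender transmits the first entry that is neither sent nor expired. It never consults the channel state.

A list is a *BSC order* if it sorts the packets $(n,\ell)$ by $n+d_\ell$, for constants $0=d_1<\dots<d_L$. For $L=2$ and $\phi-1<d_2<\phi$, packet $(n,2)$ directly follows $(n+\phi-1,1)$, as in [1].

**Lemma 1.** *Let integers $1=t_{n,1}<t_{n,2}<\dots<t_{n,L}$ be given for each $n$. There is a list that, run with any memory $B$, displays on every channel trace*

$$r_n=\#\{\ell: t_{n,\ell}\le X_n\},$$

*where $X_0=x_0$, $r_0=0$ and*

$$X_n=\min(X_{n-1}-r_{n-1}+C_n,\;B). \tag{3}$$

*If $N=\infty$ and the thresholds do not depend on $n$, this list is a BSC order.*

*Proof.* Define a list $\Lambda_n$ by putting $(n,\ell)$ in position $t_{n,\ell}$ and filling the other positions with $\Lambda_{n+1}$, in order. For finite $N$, let $\Lambda_{N+1}$ consist of dummies. Since $t_{n,1}=1$, each position refers to a strictly smaller position of the next list. The definition therefore also makes sense for $N=\infty$.

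We use $\Lambda_1$. In slot $n$ its unexpired entries form $\Lambda_n$. Suppose that at the deadline of frame $n$ the buffer holds the first $X_n$ entries of $\Lambda_n$. Those of frame $n$ are the layers with $t_{n,\ell}\le X_n$, and the others are the first $X_n-r_n$ entries of $\Lambda_{n+1}$. Slot $n+1$ extends this prefix to length $X_{n+1}$. The first claim follows by induction.

Now let $t_{n,\ell}=t_\ell$, and let $e(y)$ be the $y$-th positive integer that is not a threshold. Packet $(n,\ell)$ has position $e^{n-1}(t_\ell)$ in $\Lambda_1$. We have $e(y)>y$, and $e(y)=y+L$ for large $y$. So for large $n$ this position is $L(n+d_\ell)$ plus a common constant, for suitable $d_\ell$ with $d_1=0$. As $e$ is strictly increasing, adding the same integer to two frame indices does not change the order of the two packets. Hence the whole list is sorted by $n+d_\ell$. ∎

## III. Mathematical Performance Evaluation

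### A. An Upper Bound for Adaptive Policies

Imagine that a stored packet could be assigned to a frame at the moment of display. The buffer would then be a reservoir, described by one number. Fix $B$. The value of this reservoir is given, for integers $x,y\ge0$, by

$$V_n(x,s)=\max_{0\le r\le\min(x,L)}\{u_n(r)+W_n(x-r,s)\}, \tag{4}$$

$$W_n(y,s)=E\big[V_{n+1}(\min(y+C_{n+1},B),S_{n+1})\mid S_n=s\big], \tag{5}$$

with $V_{N+1}=0$. For $N=\infty$ we take the limit of finite horizons, which is uniform because the weights are summable. Let

$$R=E\,V_1(\min(x_0+C_1,B),S_1),\qquad \Delta_n(y,s)=W_n(y,s)-W_n(y-1,s).$$

Thus $\Delta_n(y,s)$ is the value of the $y$-th packet kept for later.

**Lemma 2.** *We have $\mathrm{OPT}(B)\le R$. The sequence $\Delta_n(y,s)$, $y\ge1$, is nonincreasing, lies in $[0,w_{n,1}]$ and tends to $0$. For $x\ge1$, some maximizer in (4) has $r\ge1$.*

*Proof.* Given a policy, define $X_n$ by (3) from the numbers $r_n$ that it displays. By induction it stores at most $X_n$ packets at the deadline of frame $n$, so $r_n\le X_n$. It is therefore an admissible control of the reservoir, whose optimal value is $R$.

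Suppose that $V_{n+1}(\cdot,s)$ is concave with increments in $[0,w_{n+1,1}]$ for every $s$. By (5), so is $W_n(\cdot,s)$. The maximum in (4) adds to $W_n(0,s)$ the $x$ largest terms of the two nonincreasing sequences $(w_{n,\ell})_\ell$ and $(\Delta_n(y,s))_y$. The largest of these terms is $w_{n,1}$. Hence $V_n(\cdot,s)$ is concave with increments in $[0,w_{n,1}]$, and we may take $r\ge1$ when $x\ge1$. Finally, $\Delta_n(y,s)\to0$ because $W_n$ is bounded. ∎

### B. Analysis of the QoE Loss

The optimal rule in (4) has thresholds that depend on the channel state, so Lemma 1 does not apply to it. We replace them by the averaged reserve levels

$$\theta_{n,\ell}=\#\Big\{y\ge1:\ \sum_s\pi_n(s)\Delta_n(y,s)>w_{n,\ell}\Big\}. \tag{6}$$

These are finite and nondecreasing in $\ell$. We then separate them by guard bands:

$$t_{n,1}=1,\qquad t_{n,\ell}=\theta_{n,\ell}+(2\ell-3)H\quad(\ell\ge2),\qquad H=2\tau(c+11L). \tag{7}$$

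**Theorem 1.** *In the model of Section II-A, assume (2), let $B\le\infty$ and put $M=4\tau(c+12L)$. The list with thresholds (7), run with memory $B+(L-1)M$, has QoE at least*

$$\mathrm{OPT}(B)-M\,\Omega .$$

*In the geometric case this list is a BSC order.*

*Proof.* In the geometric case $\Delta_n=\beta^{n-1}\Delta_1$. The thresholds then do not depend on $n$, and the last claim follows from Lemma 1.

The bound is proved in three steps. Step 1 builds an auxiliary control of the reservoir that uses the channel state to decide on layer $\ell$ only when its content is near $\theta_{n,\ell}$. Step 2 shows that this control is almost optimal. Step 3 shows that the list keeps up with it on every trace.

**Step 1: the auxiliary control.** The control has a main reservoir of size $B$, whose content at the deadline of frame $n$ is $Z_n$. We set $Z_j=x_0$ for $j\le0$ and $Z_1=\min(x_0+C_1,B)$.

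For each layer $\ell\ge2$ and each residue modulo $\tau$, the control also has an *account* that holds between 0 and 4 packets. All accounts start empty. At frame $n$ only the accounts of residue $n$ are touched, so their contents were already known at frame $n-\tau$.

Put $\kappa=c+6L$ and $K=\tau\kappa+6L$. At frame $n$, call a layer $\ell\ge2$

- *short* if $Z_{n-\tau}<\theta_{n,\ell}-K$;
- *long* if $Z_{n-\tau}\ge\theta_{n,\ell}+K$.

Call it *blocked* if it is short and its account is full, or if it is long and its account is empty. Define

$$\xi(s)=\begin{cases}\Delta_n(\theta_{n,\ell},s)-w_{n,\ell}&\text{for a short layer},\\ w_{n,\ell}-\Delta_n(\theta_{n,\ell}+1,s)&\text{for a long layer}.\end{cases}$$

A short layer has $\theta_{n,\ell}\ge1$, so this is well defined. By (6), in both cases

$$\sum_s\pi_n(s)\,\xi(s)\ge0. \tag{8}$$

Let $r^*$ be a maximizer in (4) at $(Z_n,S_n)$, with $r^*\ge1$ if $Z_n\ge1$. The control provisionally selects layers $1,\dots,r^*$, which leaves $y=Z_n-r^*$ packets in the main reservoir. It then processes the layers $\ell=2,\dots,L$ in turn.

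1. A short layer that is selected is deselected, which frees one packet. A long layer that is not selected is selected, which requires one packet.
2. If the layer is not blocked, its account receives or supplies this packet. If it is blocked, the main reservoir does so.
3. If the layer is blocked and $\xi(S_n)>0$, four packets are moved, whether or not the selection changed. They go from the account to the main reservoir for a short layer, and the other way for a long layer.

The selected layers are displayed. With $Y_n$ the final value of $y$, we put $Z_{n+1}=\min(Y_n+C_{n+1},B)$.

Each layer changes $y$ by at most 5, so $|y-Z_n|<6L$ at every stage. It follows that $|Z_{n+1}-Z_n|\le\kappa$ and, inductively, that $|Z_n-Z_{n-\tau}|\le\tau\kappa$. A short layer thus has $Z_n<\theta_{n,\ell}-6L$, and a long layer has $Z_n\ge\theta_{n,\ell}+6L$. Therefore, at every stage,

$$y+1\le\theta_{n,\ell}\ \text{ if $\ell$ is short},\qquad y\ge\theta_{n,\ell}+1\ \text{ if $\ell$ is long}. \tag{9}$$

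In particular, no packet is ever taken from an empty reservoir.

The long layers form an initial segment of $\{2,\dots,L\}$, and the short layers form a final segment. If some layer is long, then $Z_n\ge1$ and the base layer is selected. So the displayed layers are $1,\dots,r_n$ for some $r_n$.

Let $A_{n,\ell}\in[0,4\tau]$ be the total content of the accounts of layer $\ell$ after frame $n$. The total content at the deadline of frame $n$ is $X_n=Z_n+\sum_\ell A_{n-1,\ell}$. With $X_0=x_0$ and $r_0=0$, conservation of packets gives $r_n\le X_n$ and

$$X_{n+1}\le\min\big(X_n-r_n+C_{n+1},\;B+4\tau(L-1)\big). \tag{10}$$

A displayed layer is not short, and an undisplayed layer is not long. Since $K+\tau\kappa+4\tau L\le H$, we obtain for $\ell\ge2$

$$r_n\ge\ell\ \Rightarrow\ X_n\ge\theta_{n,\ell}-H,\qquad r_n<\ell\ \Rightarrow\ X_n<\theta_{n,\ell}+H. \tag{11}$$

**Step 2: the auxiliary control loses at most $4\tau\Omega$.** During the operations at frame $n$, consider the quantity

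$$\Gamma=\sum_{\ell\text{ selected}}w_{n,\ell}+\sum_{\ell\ge2}w_{n,\ell}\cdot(\text{content of the accounts of layer }\ell)+W_n(y,S_n).$$

It starts at $V_n(Z_n,S_n)+\sum_\ell w_{n,\ell}A_{n-1,\ell}$. A layer that is not blocked leaves $\Gamma$ unchanged.

For a blocked short layer, each packet that enters the main reservoir changes $\Gamma$ by $\Delta_n(y+1,S_n)-w_{n,\ell}$. For a blocked long layer, each packet that leaves it changes $\Gamma$ by $w_{n,\ell}-\Delta_n(y,S_n)$. By (9) and Lemma 2, each such change is at least $\xi(S_n)$. At least four packets move if $\xi(S_n)>0$, and at most one moves otherwise. So a blocked layer changes $\Gamma$ by at least

$$4\,\xi(S_n)^+-\xi(S_n)^- .$$

For $n>\tau$, whether a layer is short, long or blocked is determined by $\mathcal F_{n-\tau}$. For a blocked layer, (2) and (8) then give

$$E\big[4\xi(S_n)^+-\xi(S_n)^-\mid\mathcal F_{n-\tau}\big]\ \ge\ 2\sum_s\pi_n(s)\xi(s)^+-2\sum_s\pi_n(s)\xi(s)^-\ \ge\ 0 .$$

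For $n\le\tau$, the status of each layer is deterministic and $S_n$ has law $\pi_n$. The unconditional expectation is then nonnegative by (8).

Thus $\Gamma$ does not decrease in expectation. Since $E\,W_n(Y_n,S_n)=E\,V_{n+1}(Z_{n+1},S_{n+1})$, this says that

$$E\,u_n(r_n)\ \ge\ E\,V_n(Z_n,S_n)-E\,V_{n+1}(Z_{n+1},S_{n+1})-E\sum_{\ell\ge2}w_{n,\ell}(A_{n,\ell}-A_{n-1,\ell}).$$

We sum over $n$ and rearrange the last term by parts:

$$E\sum_nu_n(r_n)\ \ge\ R-E\sum_{\ell\ge2}\sum_nA_{n,\ell}\,(w_{n,\ell}-w_{n+1,\ell})\ \ge\ R-4\tau\Omega. \tag{12}$$

**Step 3: the list loses at most $2H\Omega$ against the auxiliary control, on every trace.** Let $\hat X_n$ and $\hat r_n$ be the buffer level of the list and the number of layers it displays. Put $D_n=\hat X_n-X_n$.

We give a value to this surplus. Define $\Psi_n$ on the integers by $\Psi_n(0)=0$ and $\Psi_n(j)-\Psi_n(j-1)=\psi_n(j)$, where

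$$\psi_n(j)=\begin{cases}w_{n,1}&j\le0,\\ w_{n,\ell}&2(\ell-2)H<j\le2(\ell-1)H,\quad 2\le\ell\le L,\\ 0&j>2(L-1)H.\end{cases}$$

The function $\psi_n$ is nonnegative and nonincreasing. Let $D_n'=D_n-\hat r_n+r_n$ be the surplus after display. We claim that

$$u_n(\hat r_n)-u_n(r_n)\ \ge\ \Psi_n(D_n)-\Psi_n(D_n'). \tag{13}$$

Put $j_\ell=D_n-\hat r_n+\ell$, and recall that the thresholds are strictly increasing integers.

- Suppose $r_n<\ell\le\hat r_n$. Then $\hat X_n\ge t_{n,\hat r_n}\ge t_{n,\ell}+\hat r_n-\ell$, so $j_\ell\ge t_{n,\ell}-X_n$. For $\ell\ge2$, (7) and (11) give $j_\ell>2(\ell-2)H$. Hence $\psi_n(j_\ell)\le w_{n,\ell}$, which also holds trivially for $\ell=1$.
- Suppose $\hat r_n<\ell\le r_n$. Then $\hat X_n\le t_{n,\hat r_n+1}-1\le t_{n,\ell}+\hat r_n-\ell$, so $j_\ell\le t_{n,\ell}-X_n\le2(\ell-1)H$. The last inequality uses (7) and (11) for $\ell\ge2$, and $X_n\ge1$ for $\ell=1$. Hence $\psi_n(j_\ell)\ge w_{n,\ell}$.

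Summing over the layers between $r_n$ and $\hat r_n$ proves (13).

Since $M\ge2H+4\tau$, equations (3) and (10) give $D_1\ge0$ and $D_{n+1}\ge\min(D_n',2(L-1)H)$. Therefore $\Psi_{n+1}(D_{n+1})\ge\Psi_{n+1}(D_n')$. Moreover, for every integer $j$,

$$\Psi_n(j)-\Psi_{n+1}(j)\le2H\sum_{\ell\ge2}(w_{n,\ell}-w_{n+1,\ell})^+ .$$

For $j<0$ this holds because $w_{n,1}\ge w_{n+1,1}$ makes the left side nonpositive.

Now sum (13) over $n$. We have $\Psi_1(D_1)\ge0$, and $\sup_j\Psi_n(j)\to0$ as $n\to\infty$. Hence

$$\sum_nu_n(\hat r_n)\ \ge\ \sum_nu_n(r_n)-2H\Omega .$$

With (12) and Lemma 2, the QoE of the list is at least $\mathrm{OPT}(B)-(2H+4\tau)\Omega\ge\mathrm{OPT}(B)-M\Omega$. ∎

The accounts exist only in the analysis. They show that whenever ignoring the channel state is costly, the value of a stored packet fluctuates on both sides of $w_{n,\ell}$. A few spare packets earn enough from these fluctuations to cover the cost.

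### C. Starvation Analysis and Comparison with DASH

Call a policy *in-order* if it never sends a packet of a frame after a packet of a later frame. Single-layer DASH without segment replacement is of this kind, when quality level $r$ costs $r$ packets. We show that adaptation cannot make up for the absence of a shift.

Take $N=\infty$. The *mean bitrate* of a policy is the lower limit of the time averages of $E\,r_n$. Its *starvation rate* is the upper limit of the time averages of $P(r_n=0)$.

In this subsection the channel is stationary, irreducible and aperiodic, with mean capacity $\lambda\in(1,L)$. We assume that some cycle of transitions of positive probability carries fewer packets than it has slots.

Let $\rho(z)$ be the Perron root of the matrix with entries $E[z^{C_1-1};S_1=s'\mid S_0=s]$. The function $t\mapsto\log\rho(e^t)$ is convex, vanishes at $0$ with slope $\lambda-1>0$, and tends to infinity as $t\to-\infty$. So there is a unique $z\in(0,1)$ with $\rho(z)=1$.

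**Theorem 2.** *Under these assumptions, fix $b\in(1,\lambda)$. There are constants $k,k'>0$ such that, for all large $B$:*

*(i) some BSC order with memory $B$ has mean bitrate at least $b$ and starvation rate at most $kz^B$;*

*(ii) every in-order policy with memory $B$ and mean bitrate at least $b$ has starvation rate at least $k'z^{B/b}/B^2$.*

*Proof.* Let $T_j=\sum_{i\le j}(1-C_i)$ be the deficit over $j$ slots. There are positive constants $k_1,k_2,k_3$ such that, from every initial state and for every integer $h\ge1$,

$$P\Big(\max_{j\le k_1h}T_j\ge h\Big)\ge k_2z^h,\qquad \sum_{j\ge1}P(T_j\ge h)\le k_3z^h. \tag{14}$$

These follow from the usual change of measure [12]. Let $f>0$ be the right Perron eigenvector at $z$, and tilt the law by the martingale $z^{-T_j}f(S_j)/f(S_0)$. Under the tilted law $T$ has positive drift. It rises by at most 1 per slot, so it hits $h$ exactly, in expected time $O(h)$. At that time the likelihood ratio of the original law is within constant factors of $z^h$. Markov's inequality gives the first bound, and the probability of ever hitting $h$ is $O(z^h)$. Under the original law the drift is negative, so the expected time spent at or above $h$ after hitting it is bounded. This gives the second bound.

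*(i)* Use the thresholds $t_1=1$ and $t_\ell=d+\ell$ for $\ell\ge2$. Here $d=B-B_0$, and the constant $B_0>L$ is chosen below. Let $Y_n=X_n-r_n$. If $Y_n<d$, then $r_n\le1$ and the buffer was not full in slot $n$. If $Y_n>d$, then $r_n=L$.

Suppose that frame $n$ starves, and let $j<n$ be the last index with $Y_j\ge d$. The deficit over slots $j+1,\dots,n$ is then at least $d+1$. If there is no such $j$, then $T_n\ge1$, an event whose probability tends to 0. By stationarity and (14), the starvation rate is at most $k_3z^{d+1}$.

Suppose next that capacity is left unused in slot $n$, and let $j<n$ be the last index with $Y_j\le d$. Then $\sum_{i=j+1}^n(C_i-L)>B_0-L$. Since $\lambda<L$, the Chernoff bound shows that these probabilities, summed over $j$, tend to 0 as $B_0\to\infty$, uniformly in $n$. The probability that there is no such $j$ tends to 0 as $n\to\infty$. At most $c$ packets go unused in a slot, and every packet sent is displayed. So the mean bitrate is at least $b$ for a suitable $B_0$ independent of $B$.

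*(ii)* Let $h=\lceil B/b\rceil+1$. Let $G_n$ be the event that, by the deadline of frame $n$, no packet of a frame beyond $n+h$ has been sent. Outside $G_n$, everything that frames $n+1,\dots,n+h$ will display is already stored. Therefore

$$E[r_{n+1}+\dots+r_{n+h}]\le B+Lh\,P(G_n).$$

Averaging over $n$ shows that the lower time average of $P(G_n)$ is at least $(bh-B)/(Lh)\ge1/(Lh)$.

On $G_n$, suppose that the deficit over the next $j$ slots reaches $h+1$. These slots then carry fewer than $j-h$ packets, so one of the frames $n+h+1,\dots,n+j$ starves. By (14), this happens for some $j\le k_1(h+1)$ with conditional probability at least $k_2z^{h+1}$. Each starvation is counted for at most $k_1(h+1)$ values of $n$. Hence the starvation rate is at least

$$\frac{k_2z^{h+1}}{k_1Lh(h+1)},$$

which proves (ii). ∎

To match the bitrate target and the starvation rate of this BSC order, an in-order policy thus needs memory at least $(b-o(1))B$. The comparison counts packets and ignores the coding overhead of SVC.

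## IV. Evaluation of the QoE

### A. Choosing the Offsets

In the geometric case, one solves (4)–(5), whose state is a single integer together with the channel state. One then reads off the reserve levels (6) and applies (7) and Lemma 1. For two layers, the offset in the notation of [1] is

$$\phi=\theta_{1,2}+H-1 .$$

Up to the guard band, the base layer should therefore run ahead until one more stored packet is worth, on average over the channel state, no more than an enhancement layer.

In the long run, the constant loss of Theorem 1 disappears.

**Corollary 1.** *Consider a stationary channel satisfying (2), a finite $B$, and an infinite video in which each frame earns $u(r)=w_1+\dots+w_r$, with $w_1\ge\dots\ge w_L>0$. Some BSC order with memory $B+(L-1)M$ has a long-run average QoE at least the lower long-run average of every policy with memory $B$.*

*Proof.* Apply Theorem 1 with weights $\beta^{n-1}w_\ell$. Since $\Delta_n(y,s)=0$ for $y>B$, the reserve levels are at most $B$. Hence one BSC order occurs along a sequence $\beta\uparrow1$. Multiply the bound by $1-\beta$ and pass to the limit.

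Under this order, the buffer level and the channel state form a finite Markov chain. Its normalized discounted QoE therefore converges to its long-run average. For any other policy, the lower limit of the normalized discounted QoE is at least its lower long-run average. ∎

### B. Extensions to the Global QoE

Theorem 1 also covers three features of practical players.

**Forecasts.** Suppose that the adaptive policy knows the states and capacities of the next $F$ slots. Include them in the channel state. Given $S_n$, they are independent of the past, so the enlarged state satisfies (2) with $\tau+F$. The theorem holds with $\tau+F$ in place of $\tau$, although the list uses no forecast.

**Rebuffering.** In the geometric case, let a missing base layer freeze playback for one slot instead of causing a skip. Let $1-\beta$ be the probability that the viewer leaves in a slot. Then $w_1$ is the price of one slot of initial buffering or rebuffering, and the adaptive policy may also freeze voluntarily.

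With $n$ counting slots, Lemma 2 is unchanged. So is the recursion in Lemma 1, because the list freezes only when its buffer is empty and its thresholds do not depend on the frame. The theorem therefore holds as stated.

**Quality variance.** In the geometric case, let $q(r)$ be a strictly increasing concave quality score, and consider

$$E\sum_n\beta^{n-1}\Big[q(r_n)-\eta\,(q(r_n)-\bar q)^2-\gamma\,\mathbf 1\{r_n=0\}\Big].$$

Here $\bar q=(1-\beta)E\sum_n\beta^{n-1}q(r_n)$ is the policy's own mean quality. Assume $\gamma\ge0$ and $0\le2\eta\,(q(L)-q(0))<1$.

Given any policy, hold $\bar q$ at its value for that policy. The bracket is then increasing and concave in $r_n$, with $\Omega\le2(q(L)-q(1))$. Theorem 1 gives a BSC order, with the usual extra memory, that comes within $2M(q(L)-q(1))$ of the policy. Replacing $\bar q$ by the mean quality of this order can only improve its score.

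## V. Numerical Examples and Lower Bounds

### A. The Role of the Guard Bands

Take $L=3$, $x_0=0$ and capacities $4,0,4,0,\dots$. Let the weights be $\beta^{n-1}w_\ell$ with $w_1>w_2>w_3$ and $\beta$ close to 1. The optimum displays two layers of every frame. Its thresholds are $(1,3,5)$ after a burst and $(1,2,3)$ after an empty slot.

| Fixed thresholds | Layers displayed |
|---|---|
| $(1,2,3)$ | $3,1,3,1,3,1,3,1,\dots$ |
| $(1,3,5)$ | $2,1,3,1,3,1,3,1,\dots$ |
| $(1,4,8)$ | $2,1,2,1,2,2,2,2,\dots$ |

Copying the thresholds of either state loses about $w_2-w_3$ every two frames. Spreading them apart loses only two packets in total. The last row is the BSC order with $d_2=8/3$ and $d_3=13/3$:

$$(1,1),(2,1),(3,1),(1,2),(4,1),(2,2),(5,1),(1,3),(3,2),(6,1),(2,3),(4,2),\dots$$

### B. Dependence on the Mixing Time

**Theorem 3.** *Let $m\ge8$, $\tau=3m$, $L=2$, $c=3$, $x_0=0$ and $B=m+2$. Let $w_{n,1}=2$ and $w_{n,2}=1$ for $n\le N$, so that $\Omega=1$. There is a two-state channel with a periodic transition law, satisfying (2), on which:*

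*(i) for $N=2m$, every list with any memory has QoE at most $\mathrm{OPT}(B)-\tau/6$;*

*(ii) for $N$ a multiple of $\tau$, every list with memory at most $B+\tau/6$ has QoE at most $\mathrm{OPT}(B)-N/24$.*

*Proof.* Divide time into blocks of three phases, each of $m$ slots. The state is a fair coin, tossed afresh for each block, so (2) holds. The capacities per slot in the three phases are $(2,3,0)$ on heads and $(2,0,1)$ on tails. The QoE is the expected number of displayed packets plus the expected number of frames that do not starve.

An adaptive policy with memory $B$ acts as follows. On tails, it sends only base layers. On heads, it displays both layers in the first two phases, and uses the spare capacity of the second phase for the base layers of the third. It never starves, and in a complete block it displays as many packets as the channel can carry.

Now consider a list with memory $B'$. Let $Y$ be the number of packets it stores after the first phase of a block. This number is independent of the coin of that block. On tails, at least $m-Y$ frames of the second phase starve.

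*(i)* On tails, the adaptive policy displays all $2m$ packets carried, so the list loses at least $m-Y$. On heads, the adaptive policy displays the whole video. The list displays at most $2m-Y$ packets in the first phase, so it loses at least $Y$. The expected loss is at least $m/2=\tau/6$.

*(ii)* On heads, the second phase offers $3m$ packets and its frames absorb at most $2m$. So at least $Y+m-B'$ units of capacity go unused. The total loss is at least the number of starvations plus the unused capacity. In expectation, each block contributes at least

$$\tfrac12(m-Y)+\tfrac12(Y+m-B')=\tfrac12(2m-B')\ \ge\ m/4-1\ \ge\ m/8 .$$

There are $N/(3m)$ blocks, which gives the claim. ∎

## VI. Conclusion and Discussion

For stored layered video over a mixing Markov channel, an order fixed in advance can replace adaptive scheduling. The price is extra memory and a one-time QoE loss, both proportional to the mixing time. For identical frames, neither grows with the length of the video or with the cost of a starvation. In the geometric case, the order is the backward shift proposed in [1], with expired packets skipped.

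The results have limits. The offsets are computed from the channel law. Memory is counted in packets, so a cap on the prefetching horizon in seconds, as in live streaming, is not covered. Neither are all-or-nothing layers of unequal sizes, nor a fixed charge per interruption or per quality switch. The dependence on $\tau$ is optimal in the worst case, but the numerical constants are not optimized, and the best dependence on $L$ and $c$ remains open.
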